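\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\K}{\mathbf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Elastic Dual Cone Gradient Descent: Proper Pareto Stationarity\\
at the Optimal Cost for Any Number of Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual cone gradient descent (DCGD) trains physics-informed neural networks (PINNs) along directions that conflict with none of the loss gradients. Its convergence theorem, like those of its successors, ends in Pareto stationarity. This condition is already met by a network that fits the boundary data and ignores the equation. In this paper, we ask for \emph{proper} Pareto stationarity, in which every loss has weight at least one, and we require that no loss ever rise by more than a fraction $\delta$ of the total loss. We consider $m$ nonnegative, nonconvex, $\beta$-smooth losses whose sum is $L$-smooth and has initial value $\Delta$. We propose a deterministic algorithm, \emph{DCGD (Elastic)}, that reaches accuracy $\epsilon$ with $O\big((L+\beta/\delta)\Delta/\epsilon^2\big)$ forward and backward passes. The constant is universal, so there is no factor $m$ or $\log m$. We prove a matching lower bound, which holds even for randomized algorithms that receive all $m$ gradients at every query. We also correct and strengthen the convergence theorem for the original DCGD algorithms, and show that in the kernel regime they converge linearly to zero loss with mini-batches of any size.
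\end{abstract}

\section{Introduction}

A physics-informed neural network (PINN) \cite{raissi} approximates the solution of a partial differential equation (PDE) by minimizing a sum of losses, one for each equation and each boundary or initial condition. Gradient descent on the sum may improve one of these terms at the expense of another. To prevent this, Hwang and Lim \cite{HL} introduced dual cone gradient descent (DCGD), which moves only along directions that have a nonnegative inner product with every loss gradient. Their main theorem concerns two nonconvex losses. It says that DCGD either reaches a Pareto-stationary point or drives the total gradient to zero at the rate $O(T^{-1/2})$.

This analysis has since been extended to many losses and to large families of directions \cite{yoon,hu,zhao}. Three difficulties remain. First, Pareto stationarity allows a loss to have weight zero, so it does not distinguish a trained PINN from a trivial one. Second, a conflict-free direction controls each loss only to first order, and the methods that do decrease every loss are analyzed only for this weak notion of stationarity. Third, forming the dual cone of $m$ losses takes $m$ backward passes at every step.

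In this paper, we address the three difficulties together and determine the cost of doing so. Our target is a point at which $\|\sum_i w_i\nabla\cL_i\|\le\epsilon$ for some weights $w_i\ge1$. It must be reached by a run in which no loss rises by more than $\delta$ times the total loss. Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) is that this takes
\[
\Theta\Big(\Big(L+\frac{\beta}{\delta}\Big)\frac{\Delta}{\epsilon^2}\Big)
\]
passes through the network, with constants that do not depend on $m$. The upper bound comes from a new algorithm that softens the dual cone and learns only the part of the Jacobian that it needs. Every accumulation point of this algorithm is a stationary point of a sum of the losses with strictly positive weights.

We also revisit the original algorithms. Under the hypotheses of \cite{HL}, they satisfy a single unconditional bound that implies the corrected form of the original dichotomy (Theorem~\ref{thm:dcgd}). In the kernel regime, they converge to a common zero of all the losses (Theorem~\ref{thm:kernel}).

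\section{Preliminaries}

\paragraph{Notation.} We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm. For matrices, $\|\cdot\|$ is the operator norm. The $i$-th row of a matrix $B$ is $B_i$, the all-ones vector is $\one$, and inequalities between vectors are componentwise. The projection onto a closed convex set $C$ is $\Pi_C$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz.

\paragraph{Related Works.} The multiple-gradient descent algorithm (MGDA) \cite{fliege00,desideri} decreases every loss and reaches $\epsilon$-Pareto stationarity in $O(\epsilon^{-2})$ iterations \cite{fliege19}. Zhao \cite{zhao} proves the same for Nash aggregation. Hu, Ho and Yu \cite{hu} obtain this rate for every non-conflicting convex combination of the gradients, and for projections onto the dual cone. Yoon et al.\ \cite{yoon} extend DCGD (Center) and the dichotomy of \cite{HL} to $m$ losses. All of these methods use $m$ gradients per step. FAMO \cite{famo} and MGDA-FA \cite{zhang} use $O(1)$ passes per step. MGDA-FA has an $O(\epsilon^{-2})$ guarantee for ordinary Pareto stationarity, and it measures conflict by the average distance to the MGDA direction rather than by the values of the losses.

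Strictly positive weights characterize proper efficiency in convex problems \cite{KT,geoffrion}. Quinton and Rey \cite{quinton} use the fact that projection onto the dual cone only increases weights, and prove Pareto optimality for convex losses when the weights stay bounded. For two nonconvex objectives, Cao et al.\ \cite{cao} use the step size to trade stationarity of one objective against that of the other. Theorem~\ref{thm:dcgd} is a short step from these works and from \cite{hu}, and serves as our baseline.

Our main algorithm uses several known ideas. These are smoothing of a maximum \cite{nesterov}, prox-linear steps \cite{DP}, adjoint Broyden updates \cite{adjoint}, and reuse of old derivatives \cite{lazy}. The argument that each trial either succeeds or lowers a Frobenius-norm error is the ``smooth until proven guilty'' principle of Karmarkar, O'Carroll and Sidford \cite{KOS1,KOS2}, who apply it to games with a fixed matrix. Here the matrix moves with the iterate. What we add is a penalty with two curvature levels and an accounting by epochs, which together remove the dependence on $m$.

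\paragraph{Physics-Informed Neural Networks.} A PINN with parameters $\theta\in\R^d$ has losses $\cL_1,\dots,\cL_m$, each a sum of squared residuals over collocation points. In \cite{HL} there are two, the PDE residual loss $\cL_r$ and the boundary loss $\cL_b$. We put
\[
\cL=\sum_{i=1}^m\cL_i,\qquad F=(\cL_1,\dots,\cL_m),\qquad \Delta=\cL(\theta_0),
\]
and write $J(\theta)\in\R^{m\times d}$ for the Jacobian of $F$. A \emph{forward pass} returns $F(\theta)$. A \emph{backward pass} returns $J(\theta)^\top w$ for one chosen $w\in\R^m$. Our main theorem uses the following assumption.

\begin{assumption}\label{ass}
Each $\cL_i$ is nonnegative and $\beta$-smooth, and $\cL$ is $L$-smooth, where $\beta,L>0$.
\end{assumption}

One may always take $L=m\beta$. We assume no convexity, no bound on the gradients, and no constraint qualification.

\section{Observations and Issues in the Analysis of DCGD}\label{sec:issues}

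Theorem~4.5 of \cite{HL} concerns two differentiable losses whose sum is $L$-smooth and bounded below. It considers the iteration $\theta_{t+1}=\theta_t-\lambda g_t$ with $\lambda\le 1/(2L)$, where $g_t$ lies in the dual cone and satisfies
\[
\text{(i)}\ \ \|g_t\|^2\le 2\ip{\nabla\cL(\theta_t)}{g_t},\qquad\qquad
\text{(ii)}\ \ \|g_t\|\ge M\|\nabla\cL(\theta_t)\|.
\]
Unless the run arrives at a Pareto-stationary point, the stated conclusion is
\begin{equation}\label{eq:HL}
\frac1{T+1}\sum_{t=0}^T\|\nabla\cL(\theta_t)\|^2\le\frac{2(\cL(\theta_0)-\inf\cL)}{\lambda M(T+1)}.
\end{equation}

\paragraph{The dependence on $M$.} Conditions (i) and (ii) give only $\ip{\nabla\cL(\theta_t)}{g_t}\ge\frac12M^2\|\nabla\cL(\theta_t)\|^2$, so the correct order in \eqref{eq:HL} is $M^{-2}$, as in \cite[Theorem~3.8]{yoon}. To see that this cannot be avoided, take a small $a>0$ and set
\[
n_\pm=(\sin a,\pm\cos a),\qquad \cL_r=\ip{n_+}{\theta}^2,\qquad \cL_b=\tfrac12\ip{n_-}{\theta}^2,\qquad\theta_0=(1,0).
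\]
DCGD (Center) projects $\nabla\cL$ onto the bisector of the two gradients, which gives $g_t=3\sin^2(a)\,\theta_t$. The angle between the gradients stays equal to $\pi-2a$, and the ratio $M=\|g_t\|/\|\nabla\cL(\theta_t)\|\le3\sin a$ is constant. By convexity, step $t$ lowers $\cL$ by at most $\lambda M^2\|\nabla\cL(\theta_t)\|^2$. Since $\theta_t\to0$, we get $\sum_t\|\nabla\cL(\theta_t)\|^2\ge\cL(\theta_0)/(\lambda M^2)$. This violates \eqref{eq:HL} for large $T$ when $M<1/2$. For the algorithms of \cite{HL}, $M$ is of the order of an angle threshold that is set to $10^{-8}$, so a bound without $M$ is desirable.

\paragraph{Trivial Pareto-stationary points.} Two measures of Pareto stationarity are in use:
\[
\chi(\theta)=\operatorname{dist}\big(0,\operatorname{conv}\{\nabla\cL_i(\theta)\}\big),\qquad
\varrho(\theta)=\operatorname{dist}\Big(0,\operatorname{conv}\Big\{\frac{\nabla\cL_i(\theta)}{\|\nabla\cL_i(\theta)\|}\Big\}\Big).
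\]
The first is used in \cite{fliege19,hu,zhao,zhang}. The second is defined when no gradient vanishes and is used in \cite{yoon}. For two gradients at angle $\phi$ it equals $\cos(\phi/2)$, so it also expresses the stopping rule of \cite{HL}.

For a PDE with zero boundary data, any network that represents the zero function has $\nabla\cL_b=0$. Hence $\chi=0$ there, however large $\nabla\cL_r$ is. For three gradients $e_1,-e_1,e_2$, both measures vanish, although the third loss can be lowered without affecting the others to first order.

\section{Methodology}\label{sec:method}

We first define a stronger stationarity measure and analyze the original algorithms with it. We then present DCGD (Elastic) and show that its cost is optimal. Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Dual Cone Region and Proper Stationarity}

Let $\K(\theta)=\{J(\theta)^\top v: v\ge0\}$ be the cone generated by the gradients, and let $\K^*(\theta)=\{g:J(\theta)g\ge0\}$ be its dual cone.

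\begin{definition}[Proper stationarity and $\delta$-monotonicity]
Put
\[
\sigma(\theta)=\min_{w\ge\one}\Big\|\sum_{i=1}^m w_i\nabla\cL_i(\theta)\Big\|.
\]
A point is \emph{properly Pareto-stationary} if $\sigma(\theta)=0$. A sequence $(\theta_t)$ is \emph{$\delta$-monotone} if
\[
\cL_i(\theta_{t'})\le\cL_i(\theta_t)+\delta\,\cL(\theta_t)\qquad\text{for all $i$ and all $t\le t'$.}
\]
\end{definition}

The tolerance applies to every pair of iterates, so it does not accumulate over time. It also shrinks as the total loss falls.

\begin{proposition}\label{prop:sigma}
We have $\sigma(\theta)=\|\Pi_{\K^*(\theta)}\nabla\cL(\theta)\|$ and $\sigma(\theta)\ge m\chi(\theta)$. If no gradient vanishes, then $\sigma(\theta)\ge\varrho(\theta)\sum_i\|\nabla\cL_i(\theta)\|$.
\end{proposition}

Thus $\sigma\le\epsilon$ implies, for all thresholds $\alpha>0$ at once, that $\varrho\le\alpha$ or $\|\nabla\cL\|\le\epsilon/\alpha$. This is the dichotomy of \cite{HL,yoon}. The converse fails. At the two trivial points of Section~\ref{sec:issues}, $\sigma$ equals $\|\nabla\cL_r\|$ and $1$, respectively.

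\subsection{Convergence Analysis}

We replace condition (ii) by a condition on weights. A direction $g$ is \emph{admissible} at $\theta$ if
\begin{equation}\label{eq:adm}
g\in\K^*(\theta),\qquad \|g\|^2\le2\ip{\nabla\cL(\theta)}{g},\qquad g=J(\theta)^\top w\ \text{ for some } w\ge\tfrac12\one .
\end{equation}

\begin{proposition}\label{prop:adm}
The directions of DCGD (Projection), DCGD (Average) and DCGD (Center) are admissible. Here we take $g=\nabla\cL$ if one of the two gradients vanishes, and $g=0$ if they point in opposite directions. For any $m$, the direction $\Pi_{\K^*}\nabla\cL$ is admissible.
\end{proposition}

\begin{theorem}\label{thm:dcgd}
Let the losses be differentiable, and let $\cL$ be $L$-smooth and bounded below. If $\theta_{t+1}=\theta_t-\lambda g_t$ with $g_t$ admissible and $0<\lambda\le1/(2L)$, then for every $T$,
\[
\frac1{T+1}\sum_{t=0}^T\sigma(\theta_t)^2\le\frac{16(\cL(\theta_0)-\inf\cL)}{\lambda(T+1)}.
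\]
If Assumption~\ref{ass} also holds, then the run is $2\beta\lambda$-monotone.
\end{theorem}

With $\lambda=\min\{1/(2L),\delta/(2\beta)\}$, DCGD is $\delta$-monotone and reaches $\sigma\le\epsilon$ in $O(N)$ iterations, where
\begin{equation}\label{eq:N}
N=\Big(L+\frac\beta\delta\Big)\frac{\Delta}{\epsilon^2}.
\end{equation}
This baseline has two defects. It uses $O(mN)$ passes. Its weights may also be unbounded, and $\sigma$ is not continuous, so the theorem does not exclude a trivial limit. The next algorithm removes both defects.

\subsection{Dual Cone Gradient Descent: Elastic}

Fix $\delta\in(0,1]$ and set
\[
\Lambda=26/\delta,\qquad k=\sqrt\Lambda,\qquad \ell=8(L+\Lambda\beta).
\]
Define $\omega$ on $[0,\infty)$ by $\omega(0)=0$ and $\omega'(a)=\min\{ka,\,1+a\}$. Our penalty is the smoothed maximum
\begin{equation}\label{eq:psi}
\psi(x)=\max\Big\{\ip{p}{x}-\sum_i\omega(p_i)\ :\ p\ge0,\ \sum_ip_i\le1\Big\},\qquad x\in\R^m .
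\end{equation}
Its gradient is the maximizer $p$. For $S\subseteq\{1,\dots,m\}$, let $W$ be the diagonal matrix with $W_{ii}=1$ for $i\in S$ and $W_{ii}=k$ otherwise, and put $\|z\|_S^2=z^\top Wz$.

The algorithm runs in \emph{stages}, each of which ends when the total loss has halved. In a stage that starts with total loss $A$, it keeps a reference level $c_i$ for each loss and works with
\begin{equation}\label{eq:state}
\eta=A/\Lambda,\qquad x=\frac{F(\theta)-c}{\eta},\qquad p=\nabla\psi(x),\qquad \Phi=\cL(\theta)+A\psi(x).
\end{equation}
The gradient of $\Phi$ is $u=J^\top(\one+\Lambda p)$, so a loss receives extra weight only when it is above its reference level. The algorithm also keeps a matrix $B$ in place of $J$, and proposes the step
\begin{equation}\label{eq:step}
s=\operatorname*{argmin}_{\|s\|\le r}\Big\{\ip{u-\Lambda B^\top p}{s}+A\,\psi\Big(x+\frac{Bs}{\eta}\Big)+\frac\ell2\|s\|^2\Big\}.
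\end{equation}
Once $u$ is known, this strongly convex problem needs no pass through the network. It is a soft form of DCGD (Projection). Indeed, take $B=J$, $x=0$ and $r=\infty$, and replace $\psi$ by the indicator function of the nonpositive orthant. The minimizer is then $-\Pi_{\K^*}\nabla\cL/\ell$.

\begin{algorithm}[htb]
\caption{DCGD (Elastic)}\label{alg}
\textbf{Require:} $\theta_0$, $\delta$, $L$, $\beta$. The symbols $x,p,\Phi$ refer to \eqref{eq:state} for the current $\theta$ and $c$, and $J=J(\theta)$.
\begin{enumerate}
\item \textbf{New stage.} Set $A=\cL(\theta)$, and stop if $A=0$. Set
\[
\eta=A/\Lambda,\quad G=\sqrt{2\beta A},\quad r=\eta/(5G),\quad \tau=\sqrt{\beta\eta},\quad c_i=\max\{4\eta,\cL_i(\theta)\}.
\]
\item \textbf{New epoch.} Set $h=0$ and $S=\{i:p_i>1/(4k)\}$. Set $B_i=\nabla\cL_i(\theta)$ for $i\in S$, and $B_i=0$ otherwise.
\item \textbf{Trial.} Compute $u=J^\top(\one+\Lambda p)$, the step $s$ of \eqref{eq:step}, and
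\[
q=\nabla\psi(x+Bs/\eta),\qquad p'=\nabla\psi\big((F(\theta+s)-c)/\eta\big).
\]
\item \textbf{Reject} the trial if some $z\in\{q-p,\ p'-q\}$ has $\|(J-B)^\top z\|>\tau\|z\|_S$. In that case, for one such $z$, set
\[
B\leftarrow B+Wz\,z^\top(J-B)/\|z\|_S^2 ,
\]
project each row of $B$ onto the ball of radius $G$ about $0$, and go to 3.
\item Otherwise \textbf{accept}. With $\theta_t$ the current iterate, record $w_t=\one+\Lambda q$ and move to $\theta=\theta_{t+1}=\theta_t+s$. Set $c_i\leftarrow\min\{c_i,\max\{4\eta,\cL_i(\theta)\}\}$. Add $\sqrt{D_t/A}$ to $h$, where $D_t$ is the resulting decrease of $\Phi$.
\item If $\cL(\theta)\le A/2$, go to 1. Otherwise, if $h\ge1$, go to 2. Otherwise, add to $S$ every $i\notin S$ with $p_i>1/(2k)$, set $B_i=\nabla\cL_i(\theta)$ for these $i$, and go to 3.
\end{enumerate}
\end{algorithm}

A trial of Algorithm~\ref{alg} costs one forward pass and three backward passes, which also yield $J(\theta_t)^\top w_t$. If the algorithm stops, all losses and gradients vanish. We then continue the sequence as a constant, with $w_t=\one$.

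\begin{theorem}[Main theorem]\label{thm:main}
There is a universal constant $C$ with the following property. Under Assumption~\ref{ass}, for any $m$, $d$ and $\delta\in(0,1]$, the iterates of Algorithm~\ref{alg} satisfy:
\begin{enumerate}
\item[(a)] The run is $\delta$-monotone, and $\cL(\theta_t)\le\Delta$ for all $t$.
\item[(b)] The weights satisfy $w_t\ge\one$ and $\sum_i(w_{t,i}-1)\le26/\delta$.
\item[(c)] Let $0<\epsilon\le\sqrt{\beta\Delta}$, and let $N$ be as in \eqref{eq:N}. All but at most $CN$ indices $t$ satisfy
\[
\sigma(\theta_t)\le\Big\|\sum_iw_{t,i}\nabla\cL_i(\theta_t)\Big\|\le\epsilon ,
\]
and the first such pair $(\theta_t,w_t)$ is computed within $CN$ forward and backward passes.
\item[(d)] Every accumulation point of $(\theta_t)$ is properly Pareto-stationary.
\end{enumerate}
\end{theorem}

The reason that $m$ disappears is as follows. The losses sum to at most $A$, so only $\Lambda$ of them are large enough to matter during an epoch. Only $O(k)$ of them reach $p_i$ of order $1/k$, and their gradients are computed directly. For the others, $\omega$ has curvature $k$, so a crude approximation suffices and $O(\Lambda/k)$ rank-one updates provide it. The choice $k=\sqrt\Lambda$ balances the two costs. Finally, $n$ accepted steps of a stage span only $O(\sqrt n)$ epochs, so the overhead is $O(\sqrt{\Lambda n})$ passes.

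\subsection{Benefits and Optimality}

\paragraph{The cost is optimal.} With $L=m\beta$ and $\delta=1/m$, no loss ever rises by more than the average loss, and the bound has the same order as that of plain gradient descent on $\cL$. For smaller tolerances the term $\beta/\delta$ dominates. Neither term can be improved.

\begin{theorem}\label{thm:lower}
There is a universal constant $\gamma>0$ with the following property. Let $m\ge2$, $2\beta\le L\le m\beta$, $\delta\in(0,1]$ and $0<\epsilon^2\le\gamma\beta\Delta$. Consider a randomized algorithm that may query $F$ and the whole matrix $J$ at arbitrary points. Suppose that, in every dimension and for all losses satisfying Assumption~\ref{ass} with $\cL(\theta_0)\le\Delta$, it outputs with probability at least $2/3$ a point $\hat\theta$ such that
\[
\sigma(\hat\theta)\le\epsilon\qquad\text{and}\qquad\cL_i(\hat\theta)\le\cL_i(\theta_0)+\delta\Delta\ \text{ for all }i .
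\]
Then it makes at least $\gamma N$ queries in the worst case.
\end{theorem}

Hence the full Jacobian is worth no more than a constant number of passes for this task. Letting $\delta\to0$ shows that a positive tolerance is necessary: no bounded number of queries guarantees $\sigma\le\epsilon$ together with exact monotonicity.

\paragraph{Global convergence in the kernel regime.} Lower bounds on the weights also give a global result for the original algorithms. It allows mini-batches, although multi-objective directions computed from mini-batches are in general biased \cite{LV}.

Let $R=(R_j)_j$ be the vector of all residuals, assumed continuously differentiable with Jacobian $Q(\theta)$. Let $\cL_i=\frac12\sum_{j\in\mathcal J_i}R_j^2$, where the sets $\mathcal J_i$ partition the residuals. A mini-batch is a random vector $\xi\ge0$ with $\EE\xi_j=1$ and $\EE\xi_j^2\le b$, drawn independently at each step. It defines the sampled losses $\frac12\sum_{j\in\mathcal J_i}\xi_jR_j^2$. A full batch has $b=1$, and one uniform point per loss has $b=\max_i|\mathcal J_i|$.

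\begin{theorem}\label{thm:kernel}
Let $p_0\in(0,1)$. Suppose that $\mu I\preceq Q(\theta_0)Q(\theta_0)^\top\preceq\kappa\mu I$ with $\mu>0$, and that
\[
\|Q(\theta)-Q(\theta_0)\|\le\frac1{54}\sqrt{\frac{\mu}{b\kappa}}\qquad\text{whenever}\qquad\|\theta-\theta_0\|\le\frac{13\kappa}{p_0}\sqrt{\frac{b\Delta}{\mu}} .
\]
Let $\theta_{t+1}=\theta_t-\lambda g_t$, where $0<\lambda\le1/(40b\kappa\mu)$ and a measurable rule chooses $g_t$ admissible for the sampled losses. Then, on an event $\cE$ of probability at least $1-p_0$, the iterates converge to a common zero of all the losses, and
\[
\EE\big[\cL(\theta_t)1_{\cE}\big]\le\kappa\,(1-\lambda\mu/2)^t\,\Delta .
\]
\end{theorem}

A positive definite kernel and a nearly constant Jacobian are the usual hypotheses of neural tangent kernel analyses; see \cite{oymak} for stochastic gradient descent and \cite{wang} for PINNs. Assumption~\ref{ass} is not used here.

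\section{Conclusion and Discussion}

We replaced the dichotomy in the convergence theorem of DCGD by proper Pareto stationarity, together with a bound on the rise of every loss along the whole run. The cost of this guarantee is $\Theta((L+\beta/\delta)\Delta/\epsilon^2)$ passes for any number of losses.

The result has limitations. Theorem~\ref{thm:main} needs each loss to be nonnegative and smooth, whereas \cite{HL} and the rate in Theorem~\ref{thm:dcgd} need smoothness only of the sum. Elastic steps need not lie exactly in the dual cone. We count passes, and do not count the storage of $B$ or the arithmetic of solving \eqref{eq:step}. The saving in passes matters most when the losses share one computational graph, as for a system of PDEs on common collocation points. Our constants are not optimized, and we report no experiments. A mini-batch version of Algorithm~\ref{alg} is a natural next question.

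\appendix
\section{Proofs for Section~\ref{sec:method}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
The cone $\K$ is finitely generated, hence closed. So the minimum is attained, and $\sigma=\operatorname{dist}(\nabla\cL,-\K)$. The cones $-\K$ and $\K^*$ are polar to each other. Moreau's decomposition therefore gives the orthogonal sum
\begin{equation}\label{eq:moreau}
\nabla\cL=\Pi_{\K^*}\nabla\cL+\Pi_{-\K}\nabla\cL ,
\end{equation}
which proves the identity. For $w\ge\one$, normalizing the coefficients gives $\|J^\top w\|\ge\chi\sum_iw_i$ and $\|J^\top w\|\ge\varrho\sum_iw_i\|\nabla\cL_i\|$. Both inequalities follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
By \eqref{eq:moreau}, the vector $g=\Pi_{\K^*}\nabla\cL$ lies in $\nabla\cL+\K$ and satisfies $\ip{\nabla\cL}{g}=\|g\|^2$. So it is admissible.

Now let $m=2$, with gradients $v_1,v_2$. If one of them vanishes, or if they point in opposite directions, then our convention gives $g=\Pi_{\K^*}\nabla\cL$. Otherwise, the projections of $\nabla\cL$ onto $v_1^\perp$, onto $v_2^\perp$ and onto the bisector are
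\[
P_1=v_2-\frac{\ip{v_1}{v_2}}{\|v_1\|^2}v_1,\qquad
P_2=v_1-\frac{\ip{v_1}{v_2}}{\|v_2\|^2}v_2,\qquad
P_c=\frac{\|v_1\|+\|v_2\|}{2}\Big(\frac{v_1}{\|v_1\|}+\frac{v_2}{\|v_2\|}\Big).
\]
All three lie in $\K^*$ by the Cauchy--Schwarz inequality. As orthogonal projections of $\nabla\cL$, they satisfy the second condition in \eqref{eq:adm}. Both conditions are preserved by averaging, so it remains to check the weights.

Center uses $P_c$, whose weights are at least $1/2$. If $\nabla\cL\in\K^*$, the other two rules use $\nabla\cL$, which is admissible. If not, then $\ip{\nabla\cL}{v_i}<0$ for some $i$, and hence $\ip{v_1}{v_2}<-\|v_i\|^2$. Projection uses $P_i$, whose weights are then at least $1$. Average uses $(P_1+P_2)/2$, whose weights are at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dcgd}]
Smoothness of $\cL$ and \eqref{eq:adm} give
\[
\cL(\theta_t)-\cL(\theta_{t+1})\ge\frac\lambda2\|g_t\|^2-\frac{L\lambda^2}2\|g_t\|^2\ge\frac\lambda4\|g_t\|^2 .
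\]
The vector $2g_t$ has weights at least $1$, so $\sigma(\theta_t)\le2\|g_t\|$. Summing over $t$ proves the first claim. Under Assumption~\ref{ass}, the inclusion $g_t\in\K^*(\theta_t)$ gives
\[
\cL_i(\theta_{t+1})-\cL_i(\theta_t)\le\frac{\beta\lambda^2}{2}\|g_t\|^2\le2\beta\lambda\big(\cL(\theta_t)-\cL(\theta_{t+1})\big).
\]
Summing from $t$ to $t'-1$ and using $\cL\ge0$ proves the second claim.
\end{proof}

The proof of the main theorem uses the following properties of the penalty.

\begin{lemma}\label{lem:psi}
The function $\psi$ is convex and differentiable, and $\nabla\psi(x)$ is the unique maximizer in \eqref{eq:psi}. Let $p=\nabla\psi(x)$ and $q=\nabla\psi(y)$.
\begin{enumerate}
\item[(a)] If $x_i\le0$, then $p_i=0$. Both $p$ and $\psi(x)$ depend only on the positive part of $x$. Moreover, $\psi(0)=0$ and $\psi(x)\ge\max\{0,\max_ix_i-3/2\}$.
\item[(b)] For every $i$, $|\omega'(q_i)-\omega'(p_i)|\le2\|y-x\|_\infty$.
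\item[(c)] If $p_i,q_i\le1/k$ for all $i\notin S$, then $\psi(y)\le\psi(x)+\ip{q}{y-x}-\frac12\|q-p\|_S^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\omega'$ is a continuous increasing bijection of $[0,\infty)$. Its slope is at least $1$ everywhere and equals $k$ on $[0,1/k]$. So $\psi$ is the conjugate of a strongly convex function, which gives the first sentence of the lemma. Let $\vartheta(x)$ be the least $\vartheta\ge0$ such that $\sum_i(\omega')^{-1}\big((x_i-\vartheta)_+\big)\le1$. The Karush--Kuhn--Tucker conditions for \eqref{eq:psi} are then satisfied by
\begin{equation}\label{eq:kkt}
\omega'(p_i)=(x_i-\vartheta(x))_+ .
\end{equation}

(a) All claims except the last follow from \eqref{eq:kkt}. For the last, test \eqref{eq:psi} with $0$ and with the coordinate vectors, and use $\omega(1)\le3/2$.

(b) The number $\vartheta(x)+\|y-x\|_\infty$ is feasible in the definition of $\vartheta(y)$. By symmetry, $|\vartheta(y)-\vartheta(x)|\le\|y-x\|_\infty$. Now apply \eqref{eq:kkt}.

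(c) Optimality of $p$ gives $\ip{x}{q-p}\le\sum_i\omega'(p_i)(q_i-p_i)$. Hence
\begin{align*}
\psi(y)-\psi(x)-\ip{q}{y-x}&=\ip{x}{q-p}-\sum_i\big(\omega(q_i)-\omega(p_i)\big)\\
&\le-\sum_i\big(\omega(q_i)-\omega(p_i)-\omega'(p_i)(q_i-p_i)\big).
\end{align*}
By the bounds on the slope of $\omega'$, the $i$-th term of the last sum is at least $\frac12W_{ii}(q_i-p_i)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) holds because $q$ is feasible in \eqref{eq:psi}. For the other parts, first note that $0\le\cL_i(\theta-\nabla\cL_i(\theta)/\beta)\le\cL_i(\theta)-\|\nabla\cL_i(\theta)\|^2/(2\beta)$. Therefore
\begin{equation}\label{eq:self}
\|\nabla\cL_i(\theta)\|^2\le2\beta\cL_i(\theta),\qquad\text{and}\qquad\sum_i\|\nabla\cL_i(\theta)\|^2\le G^2\ \text{ whenever }\cL(\theta)\le A .
\end{equation}

\medskip\noindent\textbf{Step 1: an accepted step decreases $\Phi$.}
We claim that before every trial,
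\begin{equation}\label{eq:inv}
\cL(\theta)\le\Phi\le A,\qquad\|B_i\|\le G\ \text{ for all }i,\qquad p_i\le\frac1{2k}\ \text{ for }i\notin S .
\end{equation}
The third property is enforced by items 2 and 6 of the algorithm. The second follows from the first, from \eqref{eq:self}, and from the projection in item 4. At the start of a stage we have $x\le0$, so $\Phi=A$. It therefore suffices to assume \eqref{eq:inv} and show that an accepted step does not increase $\Phi$.

Write
\[
E=J-B,\quad y=x+\frac{Bs}\eta,\quad x'=\frac{F(\theta+s)-c}{\eta},\quad z_1=q-p,\quad z_2=p'-q,\quad g=J^\top w_t .
\]
Since $\|s\|\le r$, we have
\[
\|y-x\|_\infty\le\frac{Gr}\eta=\frac15,\qquad
\|x'-x\|_\infty\le\frac{Gr+\beta r^2/2}{\eta}=\frac15+\frac1{100\Lambda}\le\frac14 .
\]
For $i\notin S$ we have $\omega'(p_i)\le1/2$. Lemma~\ref{lem:psi}(b) then gives $\omega'(q_i),\omega'(p_i')\le1$, that is, $q_i,p_i'\le1/k$. So Lemma~\ref{lem:psi}(c) applies to the pairs $(x,y)$ and $(y,x')$. Using $A/\eta=\Lambda$, $\sum_ip_i'\le1$ and smoothness, we obtain
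\begin{align*}
A\psi(y)-A\psi(x)&\le\Lambda\ip{q}{Bs}-\tfrac A2\|z_1\|_S^2,\\
A\psi(x')-A\psi(y)&\le\Lambda\ip{p'}{Es}+\tfrac{\Lambda\beta}2\|s\|^2-\tfrac A2\|z_2\|_S^2,\\
\cL(\theta+s)-\cL(\theta)&\le\ip{\nabla\cL(\theta)}{s}+\tfrac L2\|s\|^2 .
\end{align*}
If item 5 changes $c_i$, then $\cL_i(\theta+s)$ is at most both the old and the new value of $c_i$. So that update leaves the positive part of $x'$ unchanged. By Lemma~\ref{lem:psi}(a), the new penalty is $\psi(x')$ and the new vector $p$ is $p'$. Adding the three inequalities gives
\begin{equation}\label{eq:sum}
-D_t\le\ip{g}{s}+\Lambda\ip{E^\top z_2}{s}+\frac\ell{16}\|s\|^2-\frac A2\big(\|z_1\|_S^2+\|z_2\|_S^2\big).
\end{equation}

The optimality condition for \eqref{eq:step} is $u+\Lambda B^\top z_1+\ell's=0$, where $\ell'\ge\ell$, and $\ell'=\ell$ unless $\|s\|=r$. Since $g=u+\Lambda J^\top z_1$, it reads $g+\ell's=\Lambda E^\top z_1$. The trial was accepted and $\Lambda^2\tau^2=\Lambda\beta A\le A\ell/8$. Hence
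\begin{align*}
\ip{g}{s}&=\frac{\|g+\ell's\|^2-\|g\|^2}{2\ell'}-\frac{\ell'}2\|s\|^2
\le\frac A{16}\|z_1\|_S^2-\frac{\|g\|^2}{2\ell'}-\frac{\ell'}2\|s\|^2,\\
\Lambda\ip{E^\top z_2}{s}&\le\Lambda\tau\|z_2\|_S\|s\|\le\frac A4\|z_2\|_S^2+\frac\ell8\|s\|^2 .
\end{align*}
We insert these bounds in \eqref{eq:sum} and use $\|p'-p\|_S^2\le2\|z_1\|_S^2+2\|z_2\|_S^2$. This gives
\begin{equation}\label{eq:dec}
D_t\ge\frac{\|g\|^2}{2\ell'}+\frac{\ell'}4\|s\|^2+\frac A8\|p'-p\|_S^2\ge0 ,
\end{equation}
which proves \eqref{eq:inv}. Put $e_t=\sqrt{D_t/A}$. From $0\le\Phi\le A$, \eqref{eq:dec} and $\ell\ge8\Lambda\beta$, we get
\begin{equation}\label{eq:e}
\sum_{t\text{ in one stage}}e_t^2\le1,\qquad\beta\|s\|\le\tau e_t,\qquad\|p'-p\|_S\le\sqrt8\,e_t .
\end{equation}

\medskip\noindent\textbf{Step 2: proof of (a).}
Throughout a stage, including at its final point, we have $\psi(x)\le1$. By Lemma~\ref{lem:psi}(a), $\cL_i\le c_i+\frac52\eta$. Also $c_i\le\cL_i(\theta_t)+4\eta$ for every earlier iterate $\theta_t$ of the stage. So within a stage, no loss rises by more than $\frac{13}2A/\Lambda$.

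Let $A_j$ be the value of $A$ in stage $j=0,1,\dots$, so that $A_0=\Delta$ and $A_{j+1}\le A_j/2$. If the step from $\theta_t$ is taken in stage $j$, then $\cL(\theta_t)>A_j/2$. For all $t'\ge t$, it follows that
\[
\cL_i(\theta_{t'})-\cL_i(\theta_t)\le\frac{13}{2\Lambda}\sum_{j'\ge j}A_{j'}\le\frac{13A_j}{\Lambda}\le\delta\,\cL(\theta_t).
\]
The bound $\cL(\theta_t)\le\Delta$ follows from \eqref{eq:inv}.

\medskip\noindent\textbf{Step 3: in every epoch, $|S|\le132k$.}
Call an accepted step \emph{inner} if it ends neither the epoch nor the stage. By item 6, the numbers $e_t$ of the inner steps of an epoch sum to at most $1$.

At the start of the epoch, $|S|\le4k$. Let $U$ be the set of indices added to $S$ later in the epoch. For each $i\in U$, the coordinate $p_i$ grows by more than $1/(4k)$ over the inner steps taken while $i\notin S$. By the Cauchy--Schwarz inequality and \eqref{eq:e},
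\[
\frac{|U|}{4k}\le\sum_{t\text{ inner}}\ \sum_{i\in U\setminus S}|p_i'-p_i|
\le\sum_{t\text{ inner}}\sqrt{\frac{|U|}{k}}\,\|p'-p\|_S\le\sqrt{\frac{8|U|}{k}} ,
\]
where $S,p,p'$ are those of step $t$. Hence $|U|\le128k$.

\medskip\noindent\textbf{Step 4: every epoch has at most $168k$ rejections.}
Let $\bar\theta$ be the first iterate of the epoch, and let $\cI=\{i:\cL_i(\bar\theta)>\eta\}$. Then $|\cI|\le A/\eta=k^2$. By \eqref{eq:e}, every point $\theta$ or $\theta+s$ used in a trial of the epoch lies within distance $\tau/\beta+r\le\sqrt{2\eta/\beta}$ of $\bar\theta$. At such a point, for $i\notin\cI$, smoothness and \eqref{eq:self} give
\[
\cL_i\le\eta+\sqrt{2\beta\eta}\,\sqrt{2\eta/\beta}+\eta=4\eta\le c_i .
\]
Thus $x_i\le0$, $p_i=p_i'=0$ and $i\notin S$. As long as $B_i=0$, we also have $q_i=0$, so a rejection leaves $B_i=0$. By induction, both test vectors $z$ are supported in $\cI$ throughout the epoch.

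Define
\[
V=\sum_{i\in\cI}\frac{\|E_i\|^2}{W_{ii}},\qquad Z=\frac{V}{\tau^2}+(\text{number of rejections so far in the epoch}).
\]
At the start of the epoch, \eqref{eq:self} gives $V\le G^2/k=2k\tau^2$. Three kinds of events can change $Z$.

\emph{A rejection.} The update replaces $W^{-1/2}E$ by $(I-vv^\top)W^{-1/2}E$, where $v=W^{1/2}z/\|z\|_S$ is a unit vector supported in $\cI$. This lowers $V$ by $\|E^\top z\|^2/\|z\|_S^2>\tau^2$. Each row $B_i$ is then projected onto a ball that contains $\nabla\cL_i(\theta)$, which cannot increase $\|E_i\|$. So $Z$ does not increase.

\emph{An index enters $S$.} Its term in $V$ becomes zero, so $Z$ does not increase.

\emph{An inner step.} Each row of $J$ moves by at most $\beta\|s\|\le\tau e_t$. By Step 3, $\sum_{i\in\cI}1/W_{ii}\le|S|+|\cI|/k\le133k$. By the triangle inequality, $\sqrt V/\tau$ grows by at most $e_t\sqrt{133k}$. Hence so does $\sqrt Z$.

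It follows that $Z\le(\sqrt{2k}+\sqrt{133k})^2\le168k$ throughout the epoch. In particular, the algorithm cannot reject forever.

\medskip\noindent\textbf{Step 5: proof of (c) and (d).}
If $\ell'=\ell$, then \eqref{eq:dec} gives $D_t\ge\|g\|^2/(2\ell)$. Otherwise $\|s\|=r$, and the inequality of arithmetic and geometric means gives $D_t\ge r\|g\|/\sqrt2$. Let $n_j$ be the number of accepted steps of stage $j$ with $\|g\|>\epsilon$. The decreases in that stage sum to at most $A_j\le2^{-j}\Delta$. So
\[
n_j\le\frac{2\ell A_j}{\epsilon^2}+\frac{10\Lambda\sqrt{\beta A_j}}{\epsilon}\le26\cdot2^{-j/2}N',\qquad
N':=\frac{(L+\Lambda\beta)\Delta}{\epsilon^2}\le26N .
\]
Here we used $\epsilon^2\le\beta\Delta$, which gives $\Lambda\le\Lambda\sqrt{\beta\Delta}/\epsilon\le N'$. Thus $\sum_jn_j=O(N)$, which is the first claim of (c).

We now count passes. Consider a stage up to its $n$-th accepted step, where $n\ge1$. By \eqref{eq:e}, the numbers $e_t$ of these steps sum to at most $\sqrt n$. Each epoch before the current one accounts for at least $1$ of this sum. So at most $1+\sqrt n\le2\sqrt n$ epochs have begun. By Steps 3 and 4, an epoch spends at most $132k$ passes on individual gradients and at most $4\cdot168k$ passes on rejected trials. The stage has therefore used at most
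\[
4n+1608\sqrt{\Lambda n}
\]
passes. The total up to the first step with $\|g\|\le\epsilon$, including the initial forward pass, is at most
\[
1+\sum_j\big(4n_j+1608\sqrt{\Lambda n_j}\big)+4+1608\sqrt\Lambda .
\]
Since $1\le\Lambda\le N'$ and $n_j\le26\cdot2^{-j/2}N'$, this is at most a universal constant times $N$. This proves (c).

Finally, if $\Delta=0$ then (d) is trivial. Otherwise (c) holds for every small $\epsilon$, so $J(\theta_t)^\top w_t\to0$. By (b), the weights lie in a compact subset of $\{w\ge\one\}$. Along any convergent subsequence of iterates, we may therefore assume that the weights converge too. Continuity of $J$ gives (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following form of the lower bound of Carmon, Duchi, Hinder and Sidford \cite[Theorem~2 with $p=1$]{carmon}.

\begin{quote}
There is a universal constant $\gamma_0>0$ such that the following holds whenever $HD/\varepsilon^2\ge1/\gamma_0$. Suppose that a randomized algorithm queries values and gradients, and that for every dimension and every $H$-smooth $f$ with $f(0)-\inf f\le D$ it outputs, with probability at least $2/3$, a point with $\|\nabla f\|\le\varepsilon$. Then it makes at least $\gamma_0HD/\varepsilon^2$ queries in the worst case.
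\end{quote}

At the cost of one query we may replace $f$ by $f-f(0)+D$, so that $f\ge0$ and $f(0)=D$. In both reductions below, $\theta_0=0$, and one query to $f$ answers one query to $(F,J)$. For small enough $\gamma$, the condition $\epsilon^2\le\gamma\beta\Delta$ ensures that the cited bound applies and absorbs the extra query.

\medskip\noindent\textbf{The term $L$.}
Take $H=L$, $D=\Delta$, and $\cL_i=f/m$ for all $i$. Assumption~\ref{ass} holds because $L\le m\beta$, and $\sigma=\|\nabla f\|$. So $\Omega(L\Delta/\epsilon^2)$ queries are needed. If $\delta>1/16$, then $\beta/\delta\le8L$, and the theorem follows.

\medskip\noindent\textbf{The term $\beta/\delta$.}
Let $\delta\le1/16$. Take $H=\beta/(16\delta)$, $D=\Delta/16$ and $a_0=\sqrt{\Delta/\beta}$. For $\theta=(a,y)$ with $a\in\R$, define
\[
\cL_1=\frac\beta2(a-a_0)^2,\qquad\cL_2=16\delta\Big(\frac\beta2a^2+f(y)\Big),\qquad\cL_i=0\ \text{ for }i>2 .
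\]
These losses are nonnegative and $\beta$-smooth. Their sum is $2\beta$-smooth, and $\cL(0)=\Delta/2+\delta\Delta\le\Delta$.

A successful output $(a,y)$ has $\cL_2\le2\delta\Delta$, and therefore $|a|\le a_0/2$. It also has weights $w_1,w_2\ge1$ with
\[
\big|w_1\beta(a-a_0)+16\delta w_2\,\beta a\big|\le\epsilon,\qquad16\delta w_2\|\nabla f(y)\|\le\epsilon .
\]
For $\gamma\le1/16$ we have $\epsilon\le\beta a_0/4$. The first inequality then gives $16\delta w_2\cdot\beta a_0/2\ge\beta a_0/2-\beta a_0/4$, that is, $16\delta w_2\ge1/2$. The second now gives $\|\nabla f(y)\|\le2\epsilon$. So $\Omega(HD/\epsilon^2)=\Omega(\beta\Delta/(\delta\epsilon^2))$ queries are needed. The larger of the two lower bounds is $\Omega(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Put $\Gamma=Q(\theta_0)Q(\theta_0)^\top$ and $\zeta=1/(54\sqrt{b\kappa})\le1/54$. Define
\[
\rho(\theta)=\Gamma^{-1/2}R(\theta),\qquad X(\theta)=\Gamma^{-1/2}Q(\theta),\qquad V_t=\|\rho(\theta_t)\|^2 .
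\]
Then $\mu V_t\le\|R(\theta_t)\|^2\le\kappa\mu V_t$. The matrix $X(\theta_0)$ has orthonormal rows, and $\|X(\theta)-X(\theta_0)\|\le\zeta$ on the ball in the statement. Let $\cE_t$ be the event that $\theta_0,\dots,\theta_t$ all lie in this ball. We work on $\cE_t$ and omit the argument $\theta_t$.

By admissibility, $g_t=Q^\top v$, where $v_j=w_i\xi_jR_j$ for $j\in\mathcal J_i$ and $w_i\ge1/2$. With $\tilde v=\Gamma^{1/2}v$, this gives
\[
g_t=X^\top\tilde v,\qquad\|\tilde v\|\le\frac{\|g_t\|}{1-\zeta},\qquad\ip{\rho}{\tilde v}=\ip{R}{v}\ge\frac12\sum_j\xi_jR_j^2 .
\]
Let $Y$ be any matrix with $\|Y-X(\theta_0)\|\le\zeta$. Then $\|YX^\top-I\|\le2\zeta+\zeta^2$, and so $\|Yg_t-\tilde v\|\le3\zeta\|g_t\|$. This estimate needs no upper bound on the weights. It yields
\begin{equation}\label{eq:lyap}
\|\rho-\lambda Yg_t\|^2\le V_t-\lambda\sum_j\xi_jR_j^2+6\lambda\zeta\sqrt{V_t}\,\|g_t\|+2\lambda^2\|g_t\|^2 .
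\end{equation}
In particular, the right side is nonnegative on $\cE_t$. On $\cE_{t+1}$, take $Y$ to be the average of $X$ over the segment from $\theta_t$ to $\theta_{t+1}$. The left side is then $V_{t+1}$. So the right side of \eqref{eq:lyap} bounds $V_{t+1}1_{\cE_{t+1}}$ on all of $\cE_t$.

By the second condition in \eqref{eq:adm}, $\|g_t\|$ is at most twice the norm of the sampled total gradient. Writing $\EE_t$ for the expectation given the past, we get
\begin{equation}\label{eq:second}
\EE_t\|g_t\|^2\le4(1+\zeta)^2\kappa\mu\,b\|R\|^2\le5b\kappa\mu\|R\|^2 .
\end{equation}
Hence, on $\cE_t$,
\[
\EE_t\big[V_{t+1}1_{\cE_{t+1}}\big]\le V_t-\lambda\|R\|^2\big(1-6\zeta\sqrt{5b\kappa}-10\lambda b\kappa\mu\big)\le V_t-\frac\lambda2\|R\|^2\le\Big(1-\frac{\lambda\mu}2\Big)V_t .
\]
Therefore $\EE[V_t1_{\cE_t}]\le(1-\lambda\mu/2)^t\cdot2\Delta/\mu$. Since $\cL(\theta_t)\le\kappa\mu V_t/2$, the stated rate holds with $\cE=\bigcap_t\cE_t$.

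Finally, \eqref{eq:second} and $\sum_t(1-\lambda\mu/2)^{t/2}\le4/(\lambda\mu)$ give
\[
\EE\sum_t\lambda\|g_t\|1_{\cE_t}\le\lambda\sqrt{5b}\,\kappa\mu\sqrt{\frac{2\Delta}\mu}\cdot\frac4{\lambda\mu}\le13\kappa\sqrt{\frac{b\Delta}\mu}.
\]
If $\cE$ fails, the sum exceeds the radius of the ball. By Markov's inequality, this has probability at most $p_0$. After a null set is removed from $\cE$, the path has finite length and $\sum_tV_t<\infty$ on $\cE$. So the iterates converge to a zero of $R$.
\end{proof}

\end{document}
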